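# HOW LONG BEFORE TRAINING ORDER PAYS? A MANY-PHASE GOLDEN–THOMPSON INEQUALITY AND ITS BREAKDOWN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can a curriculum beat the best fixed mixture when the model is large and the data sources are in general position? We study this question for quadratic learning with a shared optimum. With isotropic initial error, the Golden–Thompson inequality rules out gains from two phases, but it fails for three matrices. We prove that it holds for any number of phases in the high-dimensional limit, when the source Hessians are arbitrary commuting matrices plus independent Gaussian perturbations of any size. Every measurable schedule is then matched or beaten by its own time average, at every budget. For independently oriented sources with arbitrary spectra, static mixing remains exactly optimal for worst-case error, and the curvature of the static learning curve bounds the average-case gain. We then ask how long this lasts in finite dimension $n$. For Gaussian sources, no schedule gains more than a factor $1+o(1)$ up to budget $n^{1/24}$, even if it knows the initial error. After a polynomial budget, five sources suffice for one schedule to contract every error vector at the mean Hessian eigenvalue, the fastest uniform rate possible. Training order is worthless for a polynomially long time and then acts as a perfect preconditioner.

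## 1 INTRODUCTION

A training run on several data sources can hold the source weights fixed or vary them. Varying them is worthwhile only if the result beats the best fixed weights at the same budget. Anonymous (2027) made this comparison exact for two mirror sources in the plane. In that model, schedules help below an explicit uncertainty threshold, and any positive uncertainty ends their advantage after a finite budget.

That proof rests on a two-dimensional determinant identity. In higher dimension, the same paper obtains exact comparisons for commuting sources and, through the Golden–Thompson inequality, for two phases with isotropic error. This leaves the main case open: many parameters, noncommuting sources, and unrestricted switching. Golden–Thompson is false for three factors, so an obstruction in this case must use the geometry of typical sources.

Our first result is such an obstruction. We prove a Golden–Thompson inequality with arbitrarily many factors for a class of freely independent variables, which are the large-dimension limits of independently oriented matrices. The class contains every commuting family of sources perturbed by independent Gaussian matrices. For these sources, replacing any schedule by its time average never increases the limiting risk. A second inequality covers arbitrary spectra. It is exact for worst-case error and shows that order cannot improve the average-case decay rate.

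These statements take the dimension to infinity first. We also bound their range of validity from both sides. For $m\ge5$ Gaussian sources of perturbation strength $\sigma$ in dimension $n$, with isotropic initial error and with probability tending to one,

$$
\frac{\text{best static risk}}{\text{best scheduled risk}}=
\begin{cases}
1+o(1), & B\le n^{1/24},\\[2pt]
\exp\big[(4\sigma/\sqrt m+o(1))B\big], & B\ge 31n^{10},
\end{cases}
\tag{1}
$$

where $B$ is the budget. This reverses the planar picture, in which order helps early and stops helping later. The late-budget construction also works for general spectra, where the compute saving can be arbitrarily large.

## 2 RELATED WORK

**Curricula and mixtures.** We take the model and the optimized static comparator from Anonymous (2027). Mori et al. (2025) derive training protocols from necessary optimality conditions. Wen et al. (2026) analyze data and learning-rate schedules on block-diagonal quadratics, and Wu et al. (2026) study when mixing data improves regression scaling laws. Selected permutations can beat random reshuffling in stochastic gradient descent (Rajput et al., 2022; Lu et al., 2022). Our baseline is the exact gradient of the best mixture, and our lower bounds cover every schedule.

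**Trace inequalities.** Forrester and Thompson (2014) review the inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}e^Xe^Y$. Its general extensions replace the plain product by an integral involving resolvents (Lieb, 1973) or complex powers (Sutter et al., 2017). Those expressions are not training trajectories. To our knowledge, the plain many-factor inequality is new even for free semicircular variables. Its proof combines the moment–cumulant formula (Nica and Speicher, 2006) with Jensen's inequality around a time loop, an idea going back to Symanzik (1965). Our second inequality uses the logarithmic test function of Donsker and Varadhan (1975). Related comparisons between periodic positive systems and their averages appear in Hutson et al. (2001) and Liu et al. (2022).

**Control and the determinant rate.** Added rotations can make a linear system decay at nearly its mean eigenvalue (Arnold et al., 1983). Bochi and Morris (2015) approach determinant rates by perturbing a matrix family so that it exchanges expanding and contracting directions. Invariant cones in exterior powers are the known obstruction to controllability (San Martin and Tonelli, 1995; Castelani et al., 2021). Our late-budget construction builds on this mechanism. We show that unmodified random symmetric sources permit it, with exact equalization in polynomial time.

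## 3 MODEL AND THE HIGH-DIMENSIONAL COMPARATOR

**Schedules and risk.** There are $m$ quadratic losses on $\mathbb R^n$ with a common minimizer. Their cost-normalized Hessians satisfy $0\preceq G_i\preceq I$. For random sources we require this with probability tending to one. A schedule $\pi$ is a measurable map $p$ from $[0,B]$ to the probability simplex, and the error follows

$$
\dot e(t)=-G(p(t))e(t),\qquad G(p)=\sum_i p_iG_i .
$$

Write $e(B)=\Phi_\pi e(0)$, and let $\bar p=B^{-1}\int_0^Bp(t)\,dt$ be the exposure. For an initial second moment $S$ with $\operatorname{tr}S=1$, the risk is

$$
\mathcal R(\pi)=\tfrac12\operatorname{tr}(\Phi_\pi S\Phi_\pi^\top).
$$

Its infima over constant schedules and over all schedules are $\mathcal R^*_{\rm stat}$ and $\mathcal R^*_{\rm all}$. Their ratio is the *gain*. The scheduler sees the matrices and $S$, so a rank-one $S$ reveals the initial error up to sign. The worst-case risk over unit initial errors is $\frac12\|\Phi_\pi\|^2$.

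For $S=I/n$, Liouville's formula and the arithmetic–geometric mean inequality give

$$
\mathcal R(\pi)\ge\tfrac12(\det\Phi_\pi)^{2/n}\ge\tfrac12e^{-2\lambda_{\rm vol}B},
\qquad \lambda_{\rm vol}=\max_i\tfrac1n\operatorname{tr}G_i .
\tag{2}
$$

**The limit.** Large matrices are represented by elements of a von Neumann algebra with a faithful normal tracial state $\tau$, which replaces $\frac1n\operatorname{tr}$. Put $\|x\|_2^2=\tau(x^*x)$. Subalgebras are *free* if every product of centered elements, with neighbors from different subalgebras, is centered. Independently Haar-rotated matrices with limiting spectra become free as $n\to\infty$ (Voiculescu, 1991; Collins and Śniady, 2006).

The free cumulants $\kappa_k(a)$ are defined by $\tau(a^N)=\sum_\gamma\prod_{V\in\gamma}\kappa_{|V|}(a)$, where $\gamma$ ranges over noncrossing partitions of $N$ points. A Gaussian orthogonal ensemble (GOE) matrix is symmetric, with independent centered Gaussian entries of variance $1/n$ above the diagonal and $2/n$ on it. Its limit is semicircular: $\kappa_2=1$ and all other cumulants vanish.

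For limiting sources $g_1,\dots,g_m$, let $\phi_\pi$ be the transition and write

$$
r(\pi)=\|\phi_\pi\|_2^2,\qquad r_p(B)=\tau\big(e^{-2Bg(p)}\big).
$$

**Proposition 1 (The limit is uniform over schedules).** *Fix $m$ and $B$. Suppose the normalized trace of each monomial in the $G_i$ converges in probability to the corresponding moment of the $g_i$. For $S=I/n$,*

$$\sup_\pi|2\mathcal R(\pi)-r(\pi)|\to0\quad\text{in probability.}$$

*If the joint law of the sources is rotation invariant, this holds for every deterministic $S$. If operator norms of polynomials converge, then also $\sup_\pi\big|\|\Phi_\pi\|-\|\phi_\pi\|\big|\to0$.*

*Proof.* In the Dyson series of $\Phi_\pi$, the degree-$d$ coefficients have total absolute value $B^d/d!$. Truncation therefore leaves finitely many monomials with bounded coefficients, uniformly in $\pi$ and $n$. This proves the first claim, and a finite net of coefficients proves the third. For the second, note that $u^\top Mu$ has mean $\frac1n\operatorname{tr}M$ and variance $O(\|M\|^2/n)$ for a uniform unit vector $u$. Average over the eigenvectors of $S$. □

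Collins and Male (2014) establish the required norm convergence for Haar-rotated matrices without outlying eigenvalues.

## 4 NO SCHEDULE BEATS ITS OWN AVERAGE

**Theorem 2 (Many-phase Golden–Thompson inequality).** *Let $d_1,\dots,d_m$ be commuting self-adjoint elements. Let $a_1,\dots,a_k$ be self-adjoint, with all free cumulants of order at least two nonnegative. Suppose the families $\{d_1,\dots,d_m\},\{a_1\},\dots,\{a_k\}$ are free, and put*

$$g_i=d_i-\sum_jc_{ij}a_j,\qquad c_{ij}\ge0 .$$

*For every budget and every measurable schedule,*

$$
\boxed{\ \tau(\phi_\pi)\ge\tau\big(e^{-Bg(\bar p)}\big),\qquad r(\pi)\ge r_{\bar p}(B).\ }
\tag{3}
$$

For example, let $G_i=D_i+\sigma_iW_i$. Here the $D_i$ are deterministic diagonal matrices with a limiting joint spectrum, and the $W_i$ are independent GOE matrices. Theorem 2 and Proposition 1 give $\mathcal R^*_{\rm stat}/\mathcal R^*_{\rm all}\to1$ at every fixed budget, for $S=I/n$. The perturbations need not be small, since adding a ridge multiplies both sides of each inequality in (3) by the same factor.

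The cumulant condition also permits subtracting Wishart matrices. The coefficients $c_{ij}$ let several sources share a perturbation.

**Why the bound covers every schedule.** Close the training interval into a circle, and measure time by the exposure to one free variable $a$. Expand the trace in powers of $a$. Freeness groups the occurrences of $a$ into noncrossing polygons with nonnegative weights. Each region between polygons carries a schedule of the remaining variables, and induction bounds its trace below by a log-convex function of its exposure.

Now rotate all the polygons together. Averaged over rotations, each region receives exactly the exposure it would receive under the static mixture. Jensen's inequality finishes the step. Each step of the induction uses a different clock, namely that of the variable being removed. Appendix A gives the proof.

## 5 WHICH PARTS SURVIVE ARBITRARY SPECTRA?

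The cumulant condition excludes some natural families, including several independent sample covariance matrices. The next result needs no spectral condition.

**Theorem 3 (Free sources with arbitrary spectra).** *Let $g_1,\dots,g_m$ be free and self-adjoint. For a schedule $\pi$ of budget $B$, put $f(t)=\log r_{\bar p}(t)$. Then*

$$
\|\phi_\pi\|\ge\big\|e^{-Bg(\bar p)}\big\|,
\qquad
\log\frac{r_{\bar p}(B)}{r(\pi)}\le f(2B)-f(B)-Bf'(B).
\tag{4}
$$

*Consequently, $\inf_\pi r(\pi)$ and $\min_pr_p(B)$ are both $e^{-2\lambda_{\rm stat}B+o(B)}$ as $B\to\infty$, where*

$$\lambda_{\rm stat}=\max_p\min\operatorname{spec}g(p).$$

Thus static mixing is exactly optimal for worst-case error at every budget. For average error, a gain is possible only to the extent that the static log-learning curve bends.

Suppose, for instance, that the spectral mass of $g(\bar p)$ within $x$ of its lower edge is asymptotic to $Cx^\alpha$. The bound on the loss ratio in (4) then tends to $(e/2)^\alpha$. At the usual square-root edge, $\alpha=3/2$, and this is less than $1.59$.

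**Why spectra do not matter here.** In a basis made from the orthogonal polynomials of the sources, every $-g_i$ has nonnegative off-diagonal entries. A weighted geometric mean of the error coordinates then decays no faster under a schedule than a quadratic form in its average permits (Appendix B).

## 6 HOW LONG DOES THE OBSTRUCTION LAST?

Proposition 1 controls absolute error at a fixed budget. Risks decay exponentially, so growing budgets require relative error bounds.

**Theorem 4 (No gain for a polynomial time).** *Fix $m$ and constants $\rho_i,\sigma_i>0$ with $[\rho_i-2\sigma_i,\rho_i+2\sigma_i]\subset(0,1)$. Let $G_i=\rho_iI+\sigma_iW_i$ with independent GOE matrices $W_i$, and let $S$ be deterministic. There is a sequence $\varepsilon_n\to0$ such that, with probability tending to one,*

$$\mathcal R^*_{\rm stat}(B)\le(1+\varepsilon_n)\,\mathcal R^*_{\rm all}(B)\qquad\text{for all }B\le n^{1/24}.$$

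The next theorem shows that no superpolynomial range is possible when $m\ge5$.

**Theorem 5 (Perfect preconditioning after a polynomial time).** *Fix $m\ge5$. Let $G_i=O_i\Lambda_iO_i^\top$, with independent Haar orthogonal $O_i$ and deterministic diagonal $0\preceq\Lambda_i\preceq I$. Suppose the eigenvalues of each source are separated by at least $\delta=\delta_n>0$. Suppose also that their empirical law converges to a law with no atom at either end of its support. Put $B_0=31n^6/\delta^2$.*

*With probability tending to one, for every $B\ge B_0$ there is a schedule of at most $3n^2$ pure phases with*

$$
\boxed{\ \Phi_\pi=\pm\exp\Big(-\frac Bn\operatorname{tr}G(\bar p)\Big)I .\ }
\tag{5}
$$

*It spends at least $B-B_0$ on a source of largest trace.*

This schedule does not depend on the initial error. If the sources have equal traces, it attains (2) exactly, so it is globally optimal for both isotropic and worst-case error. In general it attains (2) up to a loss of $B_0$ units of work.

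**Why the obstruction ends.** In finite dimension, the slow eigenspaces of different sources have tiny overlaps with random signs. The limit discards these overlaps, but long phases amplify them. We show that, for each $k<n$, a suitable phase length reverses the sign of an overlap between slow $k$-dimensional spaces.

Tuning $n-1$ such lengths together cancels all intermediate coefficients of the characteristic polynomial of one period. By Cayley–Hamilton, $n$ repetitions of that period give a scalar matrix (Appendix D).

**Proof of (1).** Take $m\ge5$ sources as in Theorem 4, with common $\rho$ and $\sigma$, and let $S=I/n$. The first case is Theorem 4.

The smallest GOE gap has order $n^{-3/2}$ in our normalization (Feng et al., 2019). Conditionally on the spectra, Theorem 5 therefore applies with $\delta=n^{-2}$. Together with (2), it gives $\mathcal R^*_{\rm all}=e^{-2B(\rho+o(1))}$ for $B\ge31n^{10}$.

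Uniformly in $p$, the least eigenvalue of $G(p)$ is $\rho-2\sigma\|p\|_2+o(1)$. Static risk lies between $\frac1{2n}$ and $\frac12$ times $e^{-2B\lambda_{\min}(G(p))}$. The minimum of $\|p\|_2$ is $1/\sqrt m$, which gives the second case. □

## 7 COMPUTE INTERPRETATION AND LIMITATIONS

Consider sources as in Theorem 5, without outlying eigenvalues and with $\lambda_{\rm stat}>0$. For isotropic error, compare the work that the best mixture and the best schedule need to reach a small target loss.

- If the dimension grows first, the work ratio tends to $1$ by Theorem 3.
- If the target loss vanishes first, the work ratio tends to $\lambda_{\rm vol}/\lambda_{\rm stat}$ by Theorem 5 and (2).

The second ratio can be arbitrarily large. Give each of five sources a tenth of its eigenvalues spread over $[1/2,1]$ and the rest spread over $[\epsilon,2\epsilon]$. Their low eigenspaces intersect, so $\lambda_{\rm stat}\le2\epsilon$, while $\lambda_{\rm vol}\ge1/20$.

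Theorem 2 compares a schedule with its own average, so it can be summed over blocks of different scales. For power-law block models, Anonymous (2027) shows that schedules preserve the scaling exponent. When the blocks satisfy Theorem 2, a shared schedule cannot improve the loss at all.

Several questions remain open. We do not know whether (3) holds for all free sources; outside the cumulant condition we prove only (4). The exponents $1/24$ and $10$ are not optimized, and Theorem 5 does not cover two, three or four sources. That theorem uses exact knowledge of the sources and gives no tolerance to timing errors. All results concern population gradient flow, a shared optimum and identity evaluation.

## REFERENCES

Anonymous. When does training order buy compute? Exact boundaries and robust gain guarantees. Submitted to *ICLR*, 2027.

L. Arnold, H. Crauel, and V. Wihstutz. Stabilization of linear systems by noise. *SIAM J. Control Optim.*, 21, 1983.

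P. Biane and R. Speicher. Stochastic calculus with respect to free Brownian motion and analysis on Wigner space. *Probab. Theory Related Fields*, 112, 1998.

J. Bochi and I. D. Morris. Continuity properties of the lower spectral radius. *Proc. London Math. Soc.*, 110, 2015.

E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 325, 2014.

E. V. Castelani, J. A. N. Cossich, A. J. Santana, and E. C. Viscovini. Invariant cones for semigroups and controllability of bilinear control systems. arXiv:2107.11475, 2021.

B. Collins and C. Male. The strong asymptotic freeness of Haar and deterministic matrices. *Ann. Sci. Éc. Norm. Supér.*, 47, 2014.

B. Collins and P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*, 264, 2006.

M. D. Donsker and S. R. S. Varadhan. On a variational formula for the principal eigenvalue for operators with maximum principle. *Proc. Natl. Acad. Sci.*, 72, 1975.

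R. Feng, G. Tian, and D. Wei. Small gaps of GOE. *Geom. Funct. Anal.*, 29, 2019.

P. J. Forrester and C. J. Thompson. The Golden–Thompson inequality: historical aspects and random matrix applications. *J. Math. Phys.*, 55, 2014.

V. Hutson, W. Shen, and G. T. Vickers. Estimates for the principal spectrum point for certain time-dependent parabolic operators. *Proc. Amer. Math. Soc.*, 129, 2001.

E. H. Lieb. Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Adv. Math.*, 11, 1973.

S. Liu, Y. Lou, and P. Song. A new monotonicity for principal eigenvalues with applications to time-periodic patch models. *SIAM J. Appl. Math.*, 82, 2022.

Y. Lu, W. Guo, and C. De Sa. GraB: Finding provably better data permutations than random reshuffling. *NeurIPS*, 2022.

F. Mori, S. Sarao Mannelli, and F. Mignacco. Optimal protocols for continual learning via statistical physics and control theory. *ICLR*, 2025.

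A. Nica and R. Speicher. *Lectures on the Combinatorics of Free Probability*. Cambridge University Press, 2006.

S. Rajput, K. Lee, and D. Papailiopoulos. Permutation-based SGD: Is random optimal? *ICLR*, 2022.

L. A. B. San Martin and P. A. Tonelli. Semigroup actions on homogeneous spaces. *Semigroup Forum*, 50, 1995.

D. Sutter, M. Berta, and M. Tomamichel. Multivariate trace inequalities. *Comm. Math. Phys.*, 352, 2017.

K. Symanzik. Proof and refinements of an inequality of Feynman. *J. Math. Phys.*, 6, 1965.

D. Voiculescu. Limit laws for random matrices and free products. *Invent. Math.*, 104, 1991.

H. Wen, K. Luo, T. Yan, W. Chen, and K. Lyu. Data schedules and learning rate schedules should be designed together. arXiv:2610.29348, 2026.

D. Wu, L. Chen, T. Misiakiewicz, and M. Mondelli. When do data mixtures improve scaling laws? Insights from high-dimensional regression. arXiv:2609.38011, 2026.

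## PROOF NAVIGATION

| Claim | Ingredients and location |
|---|---|
| Many-phase inequality, Theorem 2 | Noncrossing expansion and rotation; Appendix A |
| Arbitrary spectra, Theorem 3 | Orthogonal polynomials and positivity; Appendix B |
| Polynomial range, Theorem 4 | Theorem 2, relative perturbation and Gaussian conditioning; Appendix C |
| Perfect preconditioning, Theorem 5 | Sign changes of minors and Poincaré–Miranda; Appendix D |

## A THE MANY-PHASE INEQUALITY

Let $b=(b_1,\dots,b_m)$ be self-adjoint elements. A *path* is a Lipschitz map $X:[0,T]\to\mathbb R^m$ with $X(0)=0$ and nondecreasing coordinates. Define

$$
\partial_tU(s,t)=U(s,t)\sum_i\dot X_i(t)b_i,\quad U(s,s)=1,
\qquad Z(x)=\tau\Big(\exp\sum_ix_ib_i\Big).
$$

Call $b$ a *GT tuple* if, for every path, $\tau(U(0,T))$ is real and at least $Z(X(T))$. Commuting tuples are GT tuples, with equality.

**Lemma 6.** *The function $\log Z$ is convex.*

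*Proof.* For self-adjoint $h$ and $k$, Duhamel's formula gives

$$
\frac{d^2}{dt^2}\Big|_{t=0}\tau(e^{h+tk})=\int_0^1\big\|e^{sh/2}ke^{(1-s)h/2}\big\|_2^2\,ds\ge0 .
$$

Let $\psi(t)=\tau(e^{h+tk})$. Replacing $k$ by $k-c$ shows that $\psi''-2c\psi'+c^2\psi\ge0$ for every real $c$. Hence $(\psi')^2\le\psi\psi''$. □

**Proposition 7 (Adding one free variable).** *Let $b$ be a GT tuple. Let $a$ be self-adjoint and free from $b$, with $\kappa_k(a)\ge0$ for all $k\ge2$. Then $(b,a)$ is a GT tuple.*

*Proof.* Subtracting $\tau(a)$ from $a$ multiplies both sides of the desired inequality by the same factor. We may therefore assume $\kappa_1(a)=0$.

Take a path for $(b,a)$. Both sides are continuous when a small constant is added to the speed of its $a$-coordinate, so assume that this speed is bounded below. Reparametrize the path as $(X(t),t)$ for $0\le t\le T$. Put $y=X(T)$ and extend $X$ by $X(t+T)=X(t)+y$. Let $U$ be the transition of $b$ alone.

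*Expansion.* By the Dyson series and cyclicity, the trace of the full transition is the absolutely convergent sum

$$
\tau(U(0,T))+\sum_{N\ge1}\int_{0\le t_1<\dots<t_N<T}\tau(aU_1aU_2\cdots aU_N)\,d\mathbf t,
\tag{6}
$$

where $U_j=U(t_j,t_{j+1})$ and $t_{N+1}=t_1+T$. The first term is at least $Z(y)$.

Theorem 14.4 of Nica and Speicher (2006) states that, for $a$ free from $U_1,\dots,U_N$,

$$
\tau(aU_1\cdots aU_N)=\sum_\gamma\kappa_\gamma\prod_{V\in\gamma^c}\tau\Big(\prod_{j\in V}U_j\Big),
\qquad \kappa_\gamma=\prod_{V'\in\gamma}\kappa_{|V'|}(a).
$$

Here $\gamma$ ranges over noncrossing partitions, $\gamma^c$ is the Kreweras complement, and inner products of operators are taken in increasing order of $j$. Geometrically, place the $t_j$ on a circle of length $T$ and draw the blocks of $\gamma$ as polygons. A block of $\gamma^c$ consists of the arcs $[t_j,t_{j+1}]$ bordering one remaining region.

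*Induction.* The product $\prod_{j\in V}U_j$ is the transition of a concatenated path with endpoint

$$x_V=\sum_{j\in V}\big(X(t_{j+1})-X(t_j)\big).$$

Its trace is therefore at least $Z(x_V)>0$. Since $\kappa_\gamma\ge0$, the integrand in (6) is real and at least

$$I_X(\mathbf t)=\sum_\gamma\kappa_\gamma\prod_{V\in\gamma^c}Z(x_V).$$

*Rotation.* The geometric description shows that $I_X$ depends only on the set of $N$ points on the circle. Lebesgue measure on such sets is rotation invariant. We may thus replace $I_X(\mathbf t)$ by the average of $I_X(\mathbf t+u)$ over $u\in[0,T]$, carrying the polygons along with the points.

The function $X(t)-ty/T$ is periodic. Hence the average of $x_V$ over $u$ is

$$\bar x_V=\frac yT\sum_{j\in V}(t_{j+1}-t_j).$$

By Lemma 6, $\prod_VZ(x_V)=\exp\sum_V\log Z(x_V)$ is jointly convex in the $x_V$. Its average is at least $\prod_VZ(\bar x_V)$.

For the straight path $X(t)=ty/T$, the $U_j$ commute and $\tau(\prod_{j\in V}U_j)=Z(\bar x_V)$. Every term of (6) is therefore at least the corresponding term for the straight path. Those terms sum to $\tau(\exp(Ta+\sum_iy_ib_i))$. □

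**Proof of Theorem 2.** Start with the commuting tuple $(-d_1,\dots,-d_m)$ and add $a_1,\dots,a_k$ using Proposition 7. Each $-g(p)$ is a nonnegative combination of this GT tuple. So $\phi_\pi$ is the transition of a path, obtained by reading the schedule backward. This proves the first inequality.

The element $\phi_\pi^*\phi_\pi$ is the transition of $\pi$ followed by its reversal. That schedule has budget $2B$ and exposure $\bar p$. Applying the first inequality to it gives the second. □

## B FREE SOURCES WITH ARBITRARY SPECTRA

**Lemma 8 (A logarithmic bound).** *Let $A(t)$ be a measurable, uniformly bounded family of real symmetric operators on $\ell^2$, with nonnegative off-diagonal entries. Let $\phi$ be the transition of $\dot u=A(t)u$ on $[0,B]$. Every entrywise nonnegative unit vector $v$ satisfies*

$$\langle v,\phi v\rangle\ge\exp\int_0^B\langle v,A(t)v\rangle\,dt .$$

*Proof.* By continuity, assume $v$ has finite support $F$. Start from $u(0)=v$. For a large constant $C$, the operator $A(t)+C$ is entrywise nonnegative, so $u(t)\ge e^{-Ct}v$ entrywise. Then

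$$
\frac d{dt}\sum_{x\in F}v_x^2\log\frac{u_x}{v_x}
\ge\sum_{x,y\in F}A_{xy}v_x^2\frac{u_y}{u_x}
\ge\sum_{x,y\in F}A_{xy}v_xv_y .
$$

The first step drops nonnegative terms with $y\notin F$. The second pairs $(x,y)$ with $(y,x)$ and uses $v_x^2u_y/u_x+v_y^2u_x/u_y\ge2v_xv_y$. Integrate, and use Jensen's inequality in the form $\log\langle v,u\rangle\ge\sum_{x\in F}v_x^2\log(u_x/v_x)$. □

**Proof of Theorem 3.** Let $P_{i,l}$ be the orthonormal polynomials for the law of $-g_i$, with positive leading coefficients and $P_{i,0}=1$. By freeness, the element $1$ and the products

$$P_{i_1,l_1}(-g_{i_1})\cdots P_{i_k,l_k}(-g_{i_k}),\qquad l_j\ge1,\quad i_j\ne i_{j+1},$$

form an orthonormal basis for the $L^2(\tau)$ space generated by the sources.

Left multiplication by $-g_i$ acts on the first factor through the three-term recurrence. A product that does not begin with source $i$ is treated as beginning with $P_{i,0}$. The off-diagonal recurrence coefficients are positive, so Lemma 8 applies to $A(t)=-g(p(t))$.

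Put $g=g(\bar p)$ and $v_s=e^{-sg}/\|e^{-sg}\|_2$. This vector is entrywise nonnegative, because it is obtained by running the flow from the basis vector $1$. Also $\langle v_s,gv_s\rangle=-f'(s)/2$. Lemma 8 gives

$$
\langle v_s,\phi_\pi v_s\rangle\ge e^{Bf'(s)/2}.
\tag{7}
$$

As $s\to\infty$, $f'(s)$ increases to $-2\min\operatorname{spec}g$. This proves the norm inequality in (4).

At $s=B$, cyclicity and Cauchy–Schwarz give

$$
\langle v_B,\phi_\pi v_B\rangle=\frac{\tau(e^{-2Bg}\phi_\pi)}{r_{\bar p}(B)}
\le\frac{\sqrt{r_{\bar p}(2B)\,r(\pi)}}{r_{\bar p}(B)} .
$$

Combining this with (7) proves the second inequality in (4).

By convexity, its right side is at most $B(f'(\infty)-f'(B))$. Both $f'(B)$ and its monotone limit are continuous in $\bar p$. Dini's theorem makes the convergence uniform on the simplex. Thus the right side is $o(B)$, and $f(B)=Bf'(\infty)+o(B)$, uniformly in $\bar p$. The rate statement follows. □

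## C RELATIVE ACCURACY AT POLYNOMIAL BUDGETS

This appendix proves Theorem 4. The notation $\tilde O$ hides powers of $\log n$. Set

$$
c=\tfrac1{24},\quad \eta=n^{-5c},\quad\theta=n^{-8c},\quad N=\lceil n^{6c}\rceil,\quad k=\lceil\log n\rceil,\quad M=2kN .
$$

Since $W_i$ and $-W_i$ have the same law, write $G_i=\rho_iI-\sigma_iW_i$.

We use the standard Fock model of the limit. Its orthonormal basis consists of the finite strings over $\{1,\dots,m\}$, with empty string $\Omega$. The isometry $\ell_i$ prepends $i$. The operators $s_i=\ell_i+\ell_i^*$ are free semicirculars under the trace $\tau(x)=\langle\Omega,x\Omega\rangle$. Put $g_i=\rho_i-\sigma_is_i$.

A *letter* is $1-\eta g(q)$, where $q\in\eta\mathbb Z_{\ge0}^m$ and $\sum_iq_i\le1$. A *word* $w$ is a product of at most $M$ letters. Write $A_w$ for the same product with $G$ in place of $g$. There are $\exp(\tilde O(n^{1/4}))$ words.

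### C.1 Stability relative to the risk

Letters are symmetric and entrywise nonnegative. For words $x$ and $y$, retaining only the intermediate state $\Omega$ gives

$$
\|xy\|_2^2=\tau(x^*x\,yy^*)\ge\tau(x^*x)\,\tau(yy^*)=\|x\|_2^2\|y\|_2^2 .
\tag{8}
$$

Each letter has $2$-norm at least $1-\eta\ge1/2$.

We also need Bożejko's inequality (see Biane and Speicher, 1998). If $x$ is a polynomial in the $s_i$ and $x\Omega$ is supported on strings of length $d$, then $\|x\|\le(d+1)\|x\|_2$. By Cauchy–Schwarz, every polynomial of degree at most $d$ satisfies $\|x\|\le(d+1)^{3/2}\|x\|_2$.

Put $D=\eta M=\tilde O(n^c)$. The degree-$d$ part of a word, as a polynomial in the $g_i$, has norm at most $D^d/d!$. The terms with $d>10D$ thus have total norm at most $e^{-2D}$. By (8), $\|w\|_2\ge(1-\eta)^M\ge e^{-2D}$. Applying Bożejko's inequality to the remaining terms gives

$$
\|w\|\le K\|w\|_2\quad\text{for every word},\qquad K=O(D^{3/2})=\tilde O(n^{3c/2}).
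\tag{9}
$$

**Lemma 9 (Relative perturbation).** *Let $w=w_l\cdots w_1$ be a word with letters $w_j$, and let $K'\ge1$. Suppose operators $A_1,\dots,A_l$ satisfy $\|A_j\cdots A_i\|\le K'\|w_j\cdots w_i\|_2$ for all $i\le j$. If $\|A_j'-A_j\|\le\epsilon$ for all $j$, then*

$$\|A_l'\cdots A_1'-A_l\cdots A_1\|\le K'\big[(1+2K'\epsilon)^l-1\big]\|w\|_2 .$$

*In particular, the difference is $o(\|w\|_2)$ if $K'^2l\epsilon\to0$.*

*Proof.* Expand the product. A term with $h$ error factors has $h+1$ unperturbed segments, possibly empty. By (8), the product of the $2$-norms of the corresponding subwords is at most $2^h\|w\|_2$. The term therefore has norm at most $K'(2K'\epsilon)^h\|w\|_2$. Sum over all terms with $h\ge1$. □

### C.2 Coupling one trajectory to the limit

**Lemma 10.** *Fix a word $w$ and a unit vector $e\in\mathbb R^n$. With probability at least $1-\exp(-c'n^{1/3})$, for a constant $c'>0$ and large $n$,*

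$$\|A_we\|=(1+\tilde O(n^{-c}))\|w\|_2 .$$

*The bounds are uniform in $w$ and $e$.*

*Proof.* We reveal the matrices one product at a time, using the conditioning method of Bolthausen (2014). Maintain finite-dimensional subspaces $\mathcal Q_i\subset\mathcal V$ of Fock space and an isometry $J:\mathcal V\to\mathbb R^n$ such that

$$
\mathcal V=\mathbb R\Omega\oplus\bigoplus_i\ell_i\mathcal Q_i,\qquad J\Omega=e,\qquad W_iJ\mathcal Q_i\subset J\mathcal V .
$$

The matrix $W_i$ has been revealed exactly on $J\mathcal Q_i$. Initially all $\mathcal Q_i$ are zero.

*One query.* To apply $W_i$ to an iterate $Jv$, do nothing new if $v\in\mathcal Q_i$. Otherwise let $q$ be the normalized component of $v$ orthogonal to $\mathcal Q_i$. Let $\Pi$ project onto $J\mathcal Q_i$.

By symmetry, $\Pi W_iJq$ is already known. Conditionally on the past, $\zeta=(I-\Pi)W_iJq$ is centered Gaussian with covariance

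$$n^{-1}\big(I-\Pi+(Jq)(Jq)^\top\big).$$

The vector $\ell_iq$ is orthogonal to $\mathcal V$. Define $J\ell_iq$ to be the normalized component of $\zeta$ orthogonal to $J\mathcal V$. Add $q$ to $\mathcal Q_i$ and $\ell_iq$ to $\mathcal V$. Then $\zeta=J(\ell_iq+z)$ for some $z$.

Throughout, $\dim\mathcal V\le1+mM=o(n\theta^2)$. Apply chi-square tail bounds to the components of $\zeta$ inside and outside the old $J\mathcal V$. They give $\|z\|\le\theta$ with failure probability $O(e^{-c''n\theta^2})$, where $n\theta^2=n^{1/3}$. Assume that this bound holds at all of the at most $mM$ queries.

*Accumulated error.* Fix $i$. Let $q_1,q_2,\dots$ be the basis of $\mathcal Q_i$ in order of creation, with errors $z_1,z_2,\dots$. Symmetry of $W_i$ gives

$$
J^{-1}W_iJq_l=\ell_iq_l+z_l+\sum_{j<l}\langle\ell_iq_j+z_j,q_l\rangle\,q_j .
$$

The vector $q_l$ belonged to $\mathcal V$ before its own query. Hence $\ell_i^*q_l=\sum_{j<l}\langle\ell_iq_j,q_l\rangle q_j$, and

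$$(J^{-1}W_iJ-s_i)q_l=z_l+\sum_{j<l}\langle z_j,q_l\rangle q_j .$$

By Bessel's inequality, this operator on $\mathcal Q_i$ has Hilbert–Schmidt norm at most $2\sqrt M\theta$.

Pulled back by $J$, each training step therefore differs from its free letter by at most $2\eta\sqrt M\theta$ times the norm of the iterate. Represent this difference as a rank-one perturbation of the letter. Lemma 9 and (9) bound the relative error by

$$O(K^2M\eta\sqrt M\theta)=\tilde O(n^{3c+c+3c-8c})=\tilde O(n^{-c}).\qquad\square$$

### C.3 All measurable schedules

Let $e_1,\dots,e_n$ be an eigenbasis of $S$. By a union bound, Lemma 10 holds for all words and all $e_j$ with probability tending to one. We may also assume $0\preceq G_i\preceq I$.

If $w$ has at most $N$ letters, then $(w^*w)^k$ is a word. Therefore

$$
\|A_w\|^{2k}\le\|(A_w^\top A_w)^k\|_F\le2\sqrt n\,\|(w^*w)^k\|_2\le2\sqrt n\,\|w\|^{2k}.
$$

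With (9), this gives $\|A_w\|\le2K\|w\|_2$. Lemma 9 now applies in $\mathbb R^n$ as well as in Fock space.

Split any schedule of budget at most $n^c$ into at most $N$ intervals of length at most $\eta$. On each interval, round $\eta^{-1}\int p$ down to the grid. The exact transition differs from the resulting letter by at most $(m+1)\eta^2$, in both spaces. Since $K^2N\eta^2=\tilde O(n^{-c})$, the resulting word $w$ satisfies

$$\|\Phi_\pi-A_w\|+\|\phi_\pi-w\|=o(\|w\|_2).$$

It follows that $\|\Phi_\pi e_j\|=(1+o(1))\|\phi_\pi\|_2$, uniformly in $j$ and $\pi$. Thus $2\mathcal R(\pi)=(1+o(1))r(\pi)$. Apply this to $\pi$ and to its static average, and use Theorem 2. This proves Theorem 4. □

## D A SCHEDULE WITH SCALAR TRANSITION

This appendix proves Theorem 5. Label a source of largest trace as $G_1$. Order the columns of each $O_i$ by increasing eigenvalue. Write $\Delta_k$ for the leading principal $k\times k$ minor, and set

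$$
L=n^2/\delta,\qquad\epsilon=e^{-7nL},\qquad F_k^a(s)=\Delta_k\big(O_a^\top e^{-sG_2}O_1\big),
$$

for $a\in\{3,4,5\}$, $1\le k<n$ and $0\le s\le L$.

Let $\xi_{i,k}$ be the wedge product of the first $k$ columns of $O_i$. Then $F_k^a(s)=\langle\xi_{a,k},(\wedge^ke^{-sG_2})\xi_{1,k}\rangle$. In particular, $F_k^a$ is $n$-Lipschitz.

### D.1 Two estimates for random minors

**Lemma 11 (Two minors are rarely small together).** *For Haar orthogonal $O$, indices $j<k$ and $x>0$,*

$$
\Pr(|\Delta_j(O)|\le x)\le C_nx,\qquad\Pr(|\Delta_j(O)|\le x,\ |\Delta_k(O)|\le x)\le C_nx^{6/5},
$$

*where $C_n=e^{O(n\log n)}$.*

*Proof.* First take a standard Gaussian matrix $\Gamma$. Then $\Delta_k(\Gamma)=\zeta_kY_k$, where $Y_k$ is the volume spanned by the columns of the leading $k\times(k-1)$ block. The variable $\zeta_k$ is standard normal and independent of the first $k-1$ columns.

The volume $Y_k$ is distributed as a product of independent variables $\chi_2,\dots,\chi_k$. Hence $\mathbb EY_k^{-1}$ and $\mathbb EY_k^{-3/2}$ are at most $C^n$. This gives the first bound for $\Gamma$.

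If $|\Delta_k(\Gamma)|\le x$, then $Y_k\le x^{4/5}$ or $|\zeta_k|\le x^{1/5}$. The former has probability at most $C^nx^{6/5}$. The latter has probability at most $x^{1/5}$ and is independent of $\Delta_j(\Gamma)$. This gives the second bound for $\Gamma$.

In the QR decomposition $\Gamma=OR$, the factor $O$ is Haar and independent of $R$. For large $n$, all $R_{ll}\le n$ with probability at least $1/2$. On that event $|\Delta_l(\Gamma)|\le n^n|\Delta_l(O)|$ for every $l$, which transfers both bounds. □

The *overlap* of two $k$-planes is the product of the cosines of their principal angles $\vartheta_l$. Their projections satisfy $\|P-P'\|_F^2=2\sum_l\sin^2\vartheta_l$, so

$$
\text{overlap}\le\exp\big(-\|P-P'\|_F^2/4\big).
\tag{10}
$$

**Lemma 12 (Signs decorrelate).** *Let $V,V'$ be fixed orthonormal $k$-frames, and let $X$ be a Haar $k$-frame. Then*

$$\big|\mathbb E[\operatorname{sgn}\det(X^\top V)\operatorname{sgn}\det(X^\top V')]\big|$$

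*is at most the overlap of their spans.*

*Proof.* Gram–Schmidt preserves these signs, so take $X$ Gaussian. Changing frames affects only a deterministic sign, so assume $V^\top V'=\operatorname{diag}(\cos\vartheta_l)$.

The pairs formed by the $l$th columns of $X^\top V$ and $X^\top V'$ are independent across $l$. Each is a pair of standard Gaussian vectors with correlation $\cos\vartheta_l$. The function $\operatorname{sgn}\det$ is odd in each column, so every term in its Hermite expansion has degree $d_l\ge1$ in column $l$. By Mehler's formula, the expectation is a convex combination of the products $\prod_l(\cos\vartheta_l)^{d_l}$. □

### D.2 Every minor can be reversed

**Proposition 13.** *With probability tending to one, all $|F_k^a(0)|\ge\epsilon$, and for every $k<n$ there are $a_k\in\{3,4,5\}$ and a closed interval $I_k\subset[0,L]$ such that:*

1. *$F_k^{a_k}$ equals $\epsilon$ at one endpoint of $I_k$ and $-\epsilon$ at the other;*
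2. *$|F_j^{a_k}|\ge\epsilon$ throughout $I_k$ for every $j\ne k$.*

*Proof.* Let $P_k(s)$ project onto the image under $e^{-sG_2}$ of the span of the first $k$ columns of $O_1$. We will choose $N$ test times depending only on $O_1,O_2$.

If the $N$ signs of $F_k^a$ at these times agree, their average has square one. By Lemma 12, the conditional probability of this event is at most the mean of the $N^2$ pairwise overlaps. The events for $a=3,4,5$ are conditionally independent. Fix a large constant $k_0$, and put $\bar k=\min(k,n-k)$.

*Indices with $\bar k>k_0$.* Let $P_k(\infty)$ project onto the slowest $k$ eigenvectors of $G_2$. It is independent of $P_k(0)$. The second moments of a Haar projection give

$$
\mathbb E\|P_k(0)-P_k(\infty)\|_F^2=\frac{2k(n-k)}n\ge\bar k,
\qquad
\operatorname{Var}\|P_k(0)-P_k(\infty)\|_F^2=\frac{8k^2(n-k)^2}{n^2(n-1)(n+2)}\le\frac12 .
$$

The distance is therefore at least $\sqrt{\bar k/2}$, except with probability $2/\bar k^2$.

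By Lemma 11, with probability tending to one, $|\langle\xi_{1,k},\xi_{2,k}\rangle|\ge e^{-n^2}$ for every $k$. The generator of $\wedge^ke^{-sG_2}$ has spectral gap at least $\delta$. Since $L\delta=n^2$, the overlap of $P_k(L)$ and $P_k(\infty)$ is at least $2^{-1/2}$. By (10), their distance is less than $2$.

By continuity, there are $N\ge\sqrt{\bar k/2}-2$ times $s_l\in[0,L]$ with

$$\|P_k(s_l)-P_k(0)\|_F=l,\qquad l=0,\dots,N-1 .$$

Their overlaps are at most $e^{-(l-l')^2/4}$, with mean at most $4/N$. So all three choices of $a$ fail to change sign with probability $O(\bar k^{-3/2})$. These probabilities sum to $O(k_0^{-1/2})$.

*Indices with $\bar k\le k_0$.* Let $\mu$ be the limiting spectral law of $G_2$. Let $u_s$ be the function $e^{-s\lambda}$, normalized in $L^2(\mu)$.

For a Haar $k$-frame $V$ with $k$ fixed, $V^\top e^{-sG_2}V$ converges in probability to $(\int e^{-s\lambda}d\mu)I_k$. The overlap at fixed times $s,s'$ therefore tends to $\langle u_s,u_{s'}\rangle^k$. Since $\mu$ has no atom at its lower edge, $u_s\to0$ weakly as $s\to\infty$. For any fixed $N$, we can thus choose $N$ fixed times whose limiting pairwise overlaps are below $1/N$.

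For $n-k\le k_0$, pass to orthogonal complements. They have the same overlaps and evolve by $e^{sG_2}$, so the same argument applies at the upper edge. The total failure probability for these indices is at most $2k_0(2/N)^3+o(1)$.

Let $n$, then $N$, then $k_0$ tend to infinity. With probability tending to one, every $k$ has a source $a_k$ for which $F_k^{a_k}$ takes both signs at the test times.

*Margins.* Fix $s$ and condition on $O_1,O_2$. In the QR decomposition $e^{-sG_2}O_1=O'R'$, every $R'_{ll}\ge e^{-L}$. Hence

$$|F_j^a(s)|\ge e^{-nL}|\Delta_j(O_a^\top O')|,$$

and $O_a^\top O'$ is Haar. By Lemma 11 and a union bound, the $O(n^2)$ values at test times and at zero all have modulus at least $\epsilon$, with probability tending to one.

Now take a grid of mesh $\epsilon/n$ in $[0,L]$. Suppose $|F_j^a|\le\epsilon$ and $|F_k^a|\le\epsilon$ at a common time, with $j\ne k$. Then both are at most $2\epsilon$ at a grid point. By Lemma 11, the probability that this happens for any $a,j,k$ is at most

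$$
3n^2\cdot\frac{2nL}\epsilon\cdot C_n(2e^{nL}\epsilon)^{6/5}=O\big(n^3LC_ne^{-nL/5}\big)\to0 .
$$

Finally, choose $I_k$ to be an interval on which $F_k^{a_k}$ passes between $\epsilon$ and $-\epsilon$ without leaving $[-\epsilon,\epsilon]$. Both conclusions follow. □

### D.3 Cancelling the characteristic polynomial

Work on the event of Proposition 13. Put $t=15n^2L/\delta$. For $\mathbf s\in I_1\times\dots\times I_{n-1}$, define one period by

$$
\Psi(\mathbf s)=\Psi_{n-1}\cdots\Psi_1,\qquad\Psi_k=e^{-t_kG_1}e^{-tG_{a_k}}e^{-s_kG_2}.
$$

Take $t_k=t$ for $k<n-1$, and choose $t_{n-1}$ so that the period lasts exactly $B/n$. Since $B\ge B_0\ge n^2(2t+L)$, we have $t_{n-1}\ge t$. The matrix $\Psi$ depends continuously on $\mathbf s$.

Fix $j<n$. For $t'\ge t$, the operator $\wedge^je^{-t'G_i}$ divided by its norm is within $e^{-t\delta}$ of $\xi_{i,j}\xi_{i,j}^\top$. The factors $\wedge^je^{-s_kG_2}$ are contractions. Replace the long phases by their rank-one limits, one at a time. For a positive normalizing factor $\nu_j(\mathbf s)$, this gives

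$$
\Big|\nu_j(\mathbf s)\operatorname{tr}\wedge^j\Psi(\mathbf s)-\prod_{k=1}^{n-1}F_j^{a_k}(0)F_j^{a_k}(s_k)\Big|
\le2^n\cdot2n\,e^{-t\delta}<\epsilon^{2n}.
$$

Consider the two faces of the box on which $s_j$ is an endpoint of $I_j$. By Proposition 13, the product has modulus at least $\epsilon^{2n}$ on both. Its sign is constant on each face and opposite between them. The same sign statement therefore holds for $\operatorname{tr}\wedge^j\Psi$.

The Poincaré–Miranda theorem states that continuous functions with these opposite-face signs have a common zero in the box. At that point, $\operatorname{tr}\wedge^j\Psi=0$ for all $1\le j<n$. The characteristic polynomial of $\Psi$ is then $\lambda^n+(-1)^n\det\Psi$, and Cayley–Hamilton gives

$$\Psi^n=(-1)^{n-1}(\det\Psi)\,I .$$

Repeat the period $n$ times. The resulting schedule has budget $B$ and $3n(n-1)$ pure phases. It spends at most $n^2(t+L)\le B_0$ away from $G_1$. Liouville's formula gives $\det\Psi=\exp(-\frac Bn\operatorname{tr}G(\bar p))$, which proves (5). □
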